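# Function Computation With Zero Privacy Leakage: The Exact Rate Region for Overlapping Measurement Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several nodes measure a remote source through independent noisy channels and send separate messages to a fusion center, which computes a function of the measurements. We ask what can be computed if the rate of information leaked about the remote source must vanish. Under an overlap condition on the measurement channels, we determine the lossless and lossy rate regions in single-letter form, for finite alphabets, any number of transmitting nodes, and any per-letter function and distortion metric. The condition holds, for example, if the channel of each transmitting node has an output that is possible under every input. Separate Wyner–Ziv coding with perfectly private test channels is then optimal, and even the unnormalized leakage to the fusion center can be made to vanish. For strictly positive channels, we list the functions that can be computed losslessly in this way. One example shows that the known outer bound is loose at zero leakage. Another shows that test channels can be suboptimal at every small positive leakage rate.

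## 1. Introduction

In distributed function computation, a fusion center recovers a function of correlated sequences from separately encoded messages [1,2]. Tu and Lai [3] added secrecy and privacy constraints. Günlü, Bloch, and Schaefer [4] modeled the sequences as noisy measurements of a remote source, measured privacy with respect to that source, and found the rate region for one transmitting node. For two transmitting nodes, Günlü [5] gave inner and outer bounds that differ in their Markov chains.

Exact regions for several nodes are known mainly under independence assumptions or for special distortion metrics. Yachongka and Chou [6] recently extended the bounds to a more general model, and solved the case of mutually independent databases and side information. Gastpar [7] solved the case, without privacy constraints, of sources that are conditionally independent given the side information. Logarithmic loss and Gaussian models with other leakage metrics are treated in [8].

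It is noted in [5, Remark 1] that the leakage rates are in general positive. We ask when the leakage about the remote source can be zero, and at what storage rates and distortion. For one node, this is the perfect privacy problem of [9,10]. To our knowledge, it has not been solved for separate encoders with correlated measurements.

The difficulty is that, from the viewpoint of one symbol, the other symbols of the remote source act as a key. They correlate the messages, and the fusion center does not know them. The outer bounds in [5,6] allow such a hidden key in their auxiliary random variables, and so does the bound of Wagner and Anantharam [11]. With a hidden key, the nodes can reveal any function of their inputs and nothing else [12]. Moreover, the linear codes of Körner and Marton [2] do imitate part of this effect. We show that, for overlapping channels, none of it survives at zero leakage.

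### 1.1. Methods and Their Origins

Our converse gives the fusion center many fresh measurements of all source symbols except the current one. We prove that a number of measurements independent of the blocklength makes the hidden key almost irrelevant, and that these measurements do not destroy privacy.

The role of the other source symbols as common randomness is from [11]. Conditioning on copies to remove correlation is familiar from de Finetti theorems [13], and clustering by sample estimates is familiar from property testing [14]. The overlap condition resembles the connectivity and anchoring conditions in parallel repetition [15,16]. The achievability proof is a standard use of the likelihood encoder [17].

### 1.2. Summary of Contributions

- Under the overlap condition, we characterize the lossless and lossy regions at zero privacy leakage to the fusion center. If the source and the eavesdropper's measurement also have no common part, the same region applies at zero privacy leakage to the eavesdropper.
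- For all measurement channels, we prove an outer bound whose auxiliary random variables satisfy the Markov chains of the inner bound.
- For strictly positive channels, we classify the functions that can be computed losslessly with zero leakage.
- We find the least distortion in an example where the earlier outer bound allows zero distortion. We also show that optimality of test channels can fail at arbitrarily small positive leakage.

### 1.3. Organization

Section 2 defines the model, and Section 3 states the results. Section 4 treats special cases and examples. Sections 5 and 6 prove the two theorems, and Section 7 concludes.

### 1.4. Notation

The index $j\in\{1,\dots,m\}$ refers to a node and $i\in\{1,\dots,n\}$ to a position. Bold letters collect all nodes, as in $\mathbf W=(W_1,\dots,W_m)$. The sequence $X^n$ without position $i$ is $X^{\setminus i}$. Information is measured in bits, and $H_b$ is the binary entropy function.

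## 2. System Model

We use the model of [5] with $m\ge2$ transmitting nodes. The remote source $X^n$ and its measurements are i.i.d. according to

$$P_X\,P_{YZ|X}\prod_{j=1}^m P_{\widetilde X_j|X}.$$

All alphabets are finite, and symbols of probability zero are removed. Node $j$ observes $\widetilde X_j^n$ and sends a public message $W_j\in\mathcal W_j$. It may use local randomness, but the nodes share none. The eavesdropper (Eve) observes $(\mathbf W,Z^n)$. The fusion center observes $(\mathbf W,Y^n)$ and outputs an estimate $\widehat f_i$ of $f_i=f(\widetilde{\mathbf X}_i,Y_i)$ for each $i$. The distortion metric $d$ takes values in $[0,d_{\max}]$, where $0<d_{\max}<\infty$.

**Definition 1.** A lossy tuple $(R_{\rm s},R_{{\rm w},1},\dots,R_{{\rm w},m},R_{\ell,\rm Dec},R_{\ell,\rm Eve},D)$ is *achievable* if, for every $\delta>0$, some code satisfies

$$
\begin{aligned}
I(\widetilde{\mathbf X}^n,Y^n;\mathbf W|Z^n)&\le n(R_{\rm s}+\delta) &&\text{(secrecy)}\\
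\log|\mathcal W_j|&\le n(R_{{\rm w},j}+\delta)\ \text{ for all } j &&\text{(storage)}\\
I(X^n;\mathbf W|Y^n)&\le n(R_{\ell,\rm Dec}+\delta) &&\text{(privacy, decoder)}\\
I(X^n;\mathbf W|Z^n)&\le n(R_{\ell,\rm Eve}+\delta) &&\text{(privacy, Eve)}\\
\textstyle\sum_i\mathbb E[d(f_i,\widehat f_i)]&\le n(D+\delta) &&\text{(distortion).}
\end{aligned}
$$

For a lossless tuple, $D$ is omitted and the last constraint becomes $\Pr[f^n\ne\widehat{f^n}]\le\delta$. The sets of achievable tuples are closed, and we denote them by $\mathcal R_{\rm D}$ and $\mathcal R$. ◊

**Definition 2.** Two source symbols are *confusable* if some $(\widetilde{\mathbf x},y)$ has positive probability under both. Let $J$ be the connected component of $X$ in the resulting graph. The channels satisfy the *overlap condition* if $H(J|Y)=0$. ◊

Here $J$ is the Gács–Körner common part [18] of $X$ and $(\widetilde{\mathbf X},Y)$. The condition thus says that any function of $X$ that the pooled measurements determine with certainty is already determined by $Y$.

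Suppose each $P_{\widetilde X_j|X}$ has an output that is possible under every input. Then any two source symbols compatible with the same $y$ are confusable, so the condition holds for every $P_{YZ|X}$. This covers strictly positive channels, erasure channels with positive erasure probability, and the numerical example in [5].

## 3. The Zero-Leakage Region and an Outer Bound

**Definition 3.** A *test system* consists of a joint distribution

$$P_Q\,P_X\,P_{YZ|X}\prod_{j=1}^mP_{\widetilde X_j|X}\,P_{U_j|\widetilde X_jQ}$$

on finite alphabets and a function $g$. Its distortion is $\mathbb E[d(f(\widetilde{\mathbf X},Y),g(\mathbf U,Y,Q))]$, written $\mathbb E[d(f,g)]$. It is *private* if $I(U_j;X|Y,Q)=0$ for all $j$. ◊

### 3.1. The Exact Region

**Theorem 1.** *Suppose the overlap condition holds. A tuple with $R_{\ell,\rm Dec}=0$ belongs to $\mathcal R_{\rm D}$ if and only if $R_{\ell,\rm Eve}\ge0$ and some private test system satisfies*

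$$R_{{\rm w},j}\ge I(U_j;\widetilde X_j|Y,Q)\ \text{ for all } j,\qquad R_{\rm s}\ge\sum_{j=1}^m I(U_j;\widetilde X_j|Y,Q),\tag{1}$$

$$D\ge\mathbb E[d(f,g)].\tag{2}$$

*The same holds for $\mathcal R$ with (2) replaced by $\Pr[f\neq g]=0$. Every such tuple is achievable with the unnormalized guarantee $I(X^n;\mathbf W|Y^n)\le\delta$. It suffices to consider*

$$|\mathcal Q|\le2m+2,\qquad|\mathcal U_j|\le|\widetilde{\mathcal X}_j|+3.\tag{3}$$

The proof is in Section 5. For $Y=X$, every test system is private, and the storage and distortion bounds reduce to the region of [7].

**Remark 1.** The least distortion in Theorem 1 is attained with constant $Q$. Sending $U_j$ symbol by symbol then leaks exactly nothing to the fusion center. Hence, under the overlap condition, every distortion that long codes reach with a vanishing leakage rate is reached at blocklength one with perfect privacy.

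**Corollary 1.** *Suppose the overlap condition holds and the bipartite support graph of $P_{XZ}$ is connected. Then the characterizations in Theorem 1 also hold for tuples with $R_{\ell,\rm Eve}=0$ and $R_{\ell,\rm Dec}\ge0$.*

*Proof.* By the strong data processing inequality [19], connectivity gives a constant $s<1$ such that $I(\mathbf W;Z^n)\le sI(\mathbf W;X^n)$ for all $n$ and all Markov chains $\mathbf W-X^n-Z^n$. Therefore,

$$I(X^n;\mathbf W|Y^n)\le I(X^n;\mathbf W)\le\frac{I(X^n;\mathbf W|Z^n)}{1-s}.$$

An achievable tuple with $R_{\ell,\rm Eve}=0$ thus remains achievable with $R_{\ell,\rm Dec}=0$. Conversely, Theorem 1 allows both rates to be zero. ∎

### 3.2. An Outer Bound With Conditionally Independent Test Channels

Let $\kappa=\max\{2,|\widetilde{\mathcal X}_1|,\dots,|\widetilde{\mathcal X}_m|\}$. For an integer $L\ge2$, set $N=(m+1)L^{\kappa+2}$. Let $\Lambda$ consist of $N$ fresh copies of $\widetilde{\mathbf X}$. They are generated from $X$ by the same channels and, given $X$, are independent of each other and of all other variables.

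**Theorem 2.** *Consider arbitrary measurement channels and a code of any blocklength $n$ with expected per-letter distortion $\Delta$. For each $L\ge2$, there is a test system satisfying (3) such that, for all $j$,*

$$I(U_j;\widetilde X_j|X,Q)\le\tfrac1nI(W_j;\widetilde X_j^n|X^n),\tag{4}$$

$$I(U_j;X|\Lambda,Y,Q)\le\tfrac1nI(W_j;X^n|Y^n),\tag{5}$$

$$\mathbb E[d(f,g)]\le\Delta+6m\,d_{\max}/L.\tag{6}$$

The proof is in Section 6. The price of removing the hidden key is the conditioning on $\Lambda$ in (5). This may weaken the bound greatly at positive leakage, but under the overlap condition it does not change which test channels have zero leakage.

## 4. Rate Regions for Special Functions and Measurement Channels

### 4.1. Lossless Computation With Strictly Positive Channels

Call two symbols of $\widetilde{\mathcal X}_j$ equivalent if exchanging them never changes $f$, whatever its other arguments are. Such classes are standard in function computation [1]. Let $C_j$ be the class of $\widetilde X_j$.

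**Lemma 1.** *Suppose all entries of every $P_{\widetilde X_j|X}$ are positive. Lossless computation with $R_{\ell,\rm Dec}=0$ is possible if and only if $I(C_j;X|Y)=0$ for all $j$. In that case, the region is*

$$R_{{\rm w},j}\ge H(C_j|Y)\ \text{ for all } j,\qquad R_{\rm s}\ge\sum_jH(C_j|Y),\qquad R_{\ell,\rm Eve}\ge0.$$

*Proof.* Take a private test system with $g=f$ almost surely. Suppose $(q,u_j)$ is possible under both $\widetilde X_j=a$ and $\widetilde X_j=a'$. Fix any values of the other measurements and of $Y$, together with possible outputs of the other test channels. By positivity, both resulting configurations have positive probability. They give the same value of $g$, so $a$ and $a'$ are equivalent.

Thus, $(U_j,Q)$ determines $C_j$. This gives $I(C_j;X|Y)\le I(U_j,Q;X|Y)=0$ and $I(U_j;\widetilde X_j|Y,Q)\ge H(C_j|Y)$. Conversely, $(\mathbf C,Y)$ determines $f$, so one can take $U_j=C_j$ in Theorem 1. ∎

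### 4.2. A Lossy Example

Let $X$ be a uniform bit, and let $Y$ and $Z$ be constant. For $j=1,2$, let $\widetilde X_j=(B_j,E_j)$. Here $B_j$ is $X$ passed through a binary symmetric channel with crossover probability $p\in(0,1/2)$, and $E_j$ is an independent uniform bit. Use the Hamming distortion and

$$f=E_1\oplus E_2\oplus B_1B_2,$$

which is modeled on the CHSH game [20]. The function value is independent of $X$, even given either node's measurement.

With hidden independent uniform bits $K_1,K_2,K_3$, set

$$U_1=(B_1\oplus K_1,\ E_1\oplus B_1K_2\oplus K_3),\qquad U_2=(B_2\oplus K_2,\ E_2\oplus B_2K_1\oplus K_1K_2\oplus K_3).$$

Then $f$ is the product of the first components plus the sum of the second components, modulo two. The first three of these four bits are uniform and independent of the sources, and together with $f$ they determine the fourth. Hence $I(U_1,U_2;X)=0$. These auxiliary variables satisfy the Markov conditions of the outer bounds in [5,6,11]. In particular, the outer bound of [5] allows zero distortion at zero leakage.

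**Lemma 2.** *In this example, the least distortion achievable with $R_{\ell,\rm Dec}=0$ is $p(1-p)$.*

*Proof.* By Theorem 1, it suffices to consider private test systems with constant $Q$. Since $U_j-B_j-X$ is a Markov chain and the channel matrix is invertible, privacy makes $U_j$ independent of $B_j$. Given $(u_1,u_2)$, the pair $(B_1,B_2)$ therefore keeps its prior distribution. Given also $(B_1,B_2)$, the bits $E_j$ are independent, with distributions that depend only on $(u_j,B_j)$.

The conditional error probability is thus an average, over pairs of Boolean functions $e_1,e_2$, of

$$\Pr[e_1(B_1)\oplus e_2(B_2)\oplus B_1B_2\ne g(u_1,u_2)].$$

The four values of $e_1(b_1)\oplus e_2(b_2)\oplus b_1b_2$ have odd parity, so at least one input pair causes an error. Every pair has probability at least $p(1-p)$. The private choice $U_1=E_1$, $U_2=E_2\oplus B_2$, $g=U_1\oplus U_2$ errs only on $(B_1,B_2)=(0,1)$, so it attains this value. ∎

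### 4.3. Positive Leakage

Let $X$ be a uniform bit, let $Y$ and $Z$ be constant, and let $\widetilde X_j=X\oplus N_j$ for $j=1,2$, with independent Bernoulli$(0.01)$ noises. Take $f=\widetilde X_1\oplus\widetilde X_2$. The distortion is $0$ for the correct bit, $1$ for an erasure, and $1000$ for the wrong bit.

**Lemma 3.** *For every $D\in[0,1)$, the rate $R_{\ell,\rm Dec}=0.12(1-D)$ is achievable when the other rates are large enough. However, every test system with distortion at most $D$ has $I(U_1,U_2;X|Q)\ge\frac23(1-D)$.*

*Proof.* Let $r=\Pr[f=1]=0.0198$. As in [2], send $W_j=M\widetilde X_j^n$, where the binary matrix $M$ has $\lceil n(H_b(r)+\epsilon)\rceil$ rows. By random coding, $M$ can be chosen so that $N_1^n\oplus N_2^n$, $N_1^n$, and $N_2^n$ are each reliably recoverable from their own syndromes. Then $f^n$ is recovered, and Fano's inequality gives

$$I(X^n;\mathbf W)\le\sum_j\big[H(W_j)-H(MN_j^n)\big]\le2n\big(H_b(r)-H_b(0.01)+\epsilon\big)+o(n).$$

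We have $2(H_b(r)-H_b(0.01))<0.12$. Erasing a fraction $D$ of the positions and coding the rest proves the first claim.

For a test system, the triples $(q,u_1,u_2)$ with conditional distortion below $1$ have total probability at least $1-D$. Fix such a triple. Then $g$ is a bit whose conditional error probability is below $10^{-3}$. Let $\alpha_a=P(u_1|a,q)$ and $\beta_b=P(u_2|b,q)$. For each value $b$ of $\widetilde X_2$, one value of $\widetilde X_1$ causes an error, so

$$10^{-3}>\frac{(r/2)(\min_a\alpha_a)(\beta_0+\beta_1)}{(1/2)(\max_a\alpha_a)(\beta_0+\beta_1)}.$$

Given $(q,u_1)$, the less likely value of $\widetilde X_1$ thus has probability below $0.05$, and that of $X$ has probability below $0.06$. Hence $I(U_1;X|Q)\ge(1-D)(1-H_b(0.06))\ge\frac23(1-D)$. ∎

## 5. Proof of Theorem 1

### 5.1. Achievability

Each value of $Q$ with positive probability defines a private test system. By time sharing between independently encoded blocks, we may therefore take $Q$ to be constant. Fix $\epsilon\in(0,1)$ and set

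$$R_j=I(U_j;\widetilde X_j|Y)+2\epsilon,\qquad R_j'=\max\{I(U_j;Y)-\epsilon,\,0\}.$$

Independently for each $j$, draw codewords $u_j^n(w,w')$ i.i.d. from $P_{U_j}^n$, where the indices $w$ and $w'$ have rates $R_j$ and $R_j'$. Let $\Gamma_j$ be the distribution under which $(W_j,W_j')$ is uniform and $(\widetilde X_j^n,X^n,Y^n)$ is obtained from the selected codeword through the memoryless channel $P_{\widetilde X_jXY|U_j}$.

Node $j$ draws $(W_j,W_j')$ from $\Gamma_j(\cdot\,|\widetilde x_j^n)$, chosen arbitrarily where undefined, and sends $W_j$. The actual distribution of these variables has the same conditional distribution given $\widetilde X_j^n$ as $\Gamma_j$. Their variational distance $\eta_j$ therefore equals the distance between their $\widetilde X_j^n$-marginals. Since $R_j+R_j'>I(U_j;\widetilde X_j)$, the soft-covering lemma [21] gives $\mathbb E[\eta_j]\le2^{-\gamma n}$ for some $\gamma>0$ and all large $n$.

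**Distortion and Reliability.** Under $\Gamma_j$, the channel coding theorem lets the fusion center recover $W_j'$ from $(W_j,Y^n)$ with vanishing average error. The same then holds under the actual distribution. The fusion center applies $g$ to the decoded codewords and $Y^n$.

Averaged over codebooks, $\Gamma_j$ makes $(U_j^n,\widetilde X_j^n)$ i.i.d. The codebooks are independent, so the averaged actual distribution of $(\mathbf U^n,\widetilde{\mathbf X}^n,Y^n)$ is within $\sum_j\mathbb E[\eta_j]$ of the i.i.d. test distribution. The distortion $\Delta$ of the code thus has mean at most $D+o(1)$. In the lossless case, let $\Delta$ be the block error probability and take $D=0$.

**Choice of Codebooks.** Privacy gives $P_{X|YU_j}=P_{X|Y}$, so $I_{\Gamma_j}(X^n;W_j|Y^n)=0$ for every codebook. By Fano's inequality,

$$
\begin{aligned}
\mathbb E[I_{\Gamma_j}(W_j;Y^n)]&=\mathbb E[I_{\Gamma_j}(W_j,W_j';Y^n)-I_{\Gamma_j}(W_j';Y^n|W_j)]\\
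&\le nI(U_j;Y)-nR_j'+o(n)\le n\epsilon+o(n).
\end{aligned}
$$

We can therefore fix codebooks for which

$$\Delta+\frac1{n\sqrt\epsilon}\sum_jI_{\Gamma_j}(W_j;Y^n)+2^{\gamma n/2}\sum_j\eta_j\le D+m\sqrt\epsilon+o(1).$$

Each $\eta_j$ is now exponentially small, and the alphabets have size $2^{O(n)}$. By continuity of entropy [22, Lemma 2.7], the actual distribution satisfies $I(X^n;W_j|Y^n)\to0$ and $I(W_j;Y^n)=O(n\sqrt\epsilon)$.

**Privacy and Secrecy Leakage.** The messages are independent given $X^n$, and $\mathbf W-X^n-(Y^n,Z^n)$ is a Markov chain. Hence

$$I(X^n;\mathbf W|Y^n)\le\sum_jI(X^n;W_j|Y^n)\to0,$$

$$I(X^n;\mathbf W|Z^n)\le\sum_jI(X^n;W_j)=\sum_j\big[I(W_j;Y^n)+I(X^n;W_j|Y^n)\big]=O(n\sqrt\epsilon).$$

The secrecy leakage is at most $\sum_j\log|\mathcal W_j|$. Letting $\epsilon\to0$ proves achievability, including the unnormalized guarantee.

### 5.2. Converse

Every code satisfies $\log|\mathcal W_j|\ge I(W_j;\widetilde X_j^n|X^n)$ and

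$$
\begin{aligned}
I(\widetilde{\mathbf X}^n,Y^n;\mathbf W|Z^n)&\overset{(a)}{=}I(\widetilde{\mathbf X}^n,X^n,Y^n;\mathbf W|Z^n)\\
&\ge I(\widetilde{\mathbf X}^n;\mathbf W|X^n,Y^n,Z^n)\overset{(b)}{=}\sum_jI(W_j;\widetilde X_j^n|X^n).
\end{aligned}
$$

Here $(a)$ uses the Markov chain $\mathbf W-\widetilde{\mathbf X}^n-(X^n,Y^n,Z^n)$. Step $(b)$ holds because the pairs $(\widetilde X_j^n,W_j)$ and $(Y^n,Z^n)$ are mutually independent given $X^n$.

Take an achievable lossy tuple with $R_{\ell,\rm Dec}=0$, fix $L$, and apply Theorem 2 to codes with $\delta\to0$. The test systems satisfying (3) form a compact set, and the left sides of (4)–(6) are continuous on it. A limit point therefore satisfies

$$R_{{\rm w},j}\ge I(U_j;\widetilde X_j|X,Q),\qquad R_{\rm s}\ge\sum_jI(U_j;\widetilde X_j|X,Q),\tag{7}$$

together with $\mathbb E[d(f,g)]\le D+6m\,d_{\max}/L$ and $I(U_j;X|\Lambda,Y,Q)=0$.

We claim that this limit is private. Fix $q$ with positive probability. Since $U_j-(X,Q)-(\Lambda,Y)$ is a Markov chain, the last equality implies

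$$P_{U_j|X=x,Q=q}=P_{U_j|\Lambda=\lambda,Y=y,Q=q}\quad\text{whenever }P(x,\lambda,y)>0.$$

If $x$ and $x'$ are confusable through $(\widetilde{\mathbf x},y)$, take $\lambda$ to be $N$ repetitions of $\widetilde{\mathbf x}$. It follows that $P_{U_j|X=x,Q=q}=P_{U_j|X=x',Q=q}$. This distribution thus depends on $x$ only through $J$, which is a function of $Y$ by the overlap condition. Hence $I(U_j;X|Y,Q)=0$.

Consequently,

$$I(U_j;\widetilde X_j|Y,Q)=I(U_j;X|Y,Q)+I(U_j;\widetilde X_j|X,Q)=I(U_j;\widetilde X_j|X,Q),$$

and (7) becomes (1). The bounds in (3) do not depend on $L$, so a second use of compactness, as $L\to\infty$, gives (2). The lossless converse follows by taking the Hamming distortion and $D=0$. ∎

## 6. Proof of Theorem 2

### 6.1. Removing a Hidden Key

We first consider one-shot encoders that are correlated through a hidden variable $K$. All alphabets are finite. Let $\mathbf A=(A_1,\dots,A_m)$ have any distribution with $|\mathcal A_j|\le\kappa$, and let $c(\mathbf a,\mathbf w)\in[0,1]$ be a cost.

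Let $\Theta_j:\mathcal A_j\to\mathcal W_j$ be random maps that are independent given $K$. Let $S$ consist of $N$ copies of $\boldsymbol\Theta$, such that $\boldsymbol\Theta$ and its copies are i.i.d. given $K$. Finally, let $\Theta_1',\dots,\Theta_m'$ be independent given $S$, with $P_{\Theta_j'|S}=P_{\Theta_j|S}$. The input $\mathbf A$ is independent of $(K,\boldsymbol\Theta,S,\boldsymbol\Theta')$.

**Lemma 4.** *There are maps $\tau_j:\mathcal W_j\to\mathcal W_j$, determined by $S$, such that*

$$\mathbb E\big[c\big(\mathbf A,(\tau_j\Theta_j'(A_j))_j\big)\big]\le\mathbb E\big[c\big(\mathbf A,(\Theta_j(A_j))_j\big)\big]+\frac{6m}L.$$

The number $N$ does not depend on the alphabets of $K$ or of the messages, so the copies need not reveal $K$. We use them first to merge the messages into a bounded number of clusters, and then to learn the distribution of the clusters.

*Proof.* Put $z=L^\kappa$ and $t=L^{\kappa+2}$. Split $S$ into batches $S_1,\dots,S_{m+1}$ of $t$ copies each.

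**Merging Messages.** We construct $\tau_j$ from $S_1,\dots,S_j$, in the order $j=1,\dots,m$. Let $\Delta_j$ be the expected cost of the original maps $\boldsymbol\Theta$ when the first $j$ messages are passed through $\tau_1,\dots,\tau_j$.

For maps $\theta=(\theta_l)_{l\ne j}$, let $\phi(a,w;\theta)$ be the mean of $c(\mathbf A,\mathbf w)$ over $\mathbf A$ given $A_j=a$, where

$$w_l=\tau_l\theta_l(A_l)\ \text{ for } l<j,\qquad w_j=w,\qquad w_l=\theta_l(A_l)\ \text{ for } l>j.$$

Write $\boldsymbol\Theta^{(1)},\dots,\boldsymbol\Theta^{(t)}$ for the copies in $S_j$, and let the subscript $-j$ omit component $j$. With $G=(K,S_1,\dots,S_{j-1})$, define

$$v(a,w)=\mathbb E[\phi(a,w;\boldsymbol\Theta_{-j})\,|\,G],\qquad\widehat v(a,w)=\frac1t\sum_{r=1}^t\phi(a,w;\boldsymbol\Theta^{(r)}_{-j}).$$

Partition $[0,1]^{\mathcal A_j}$ into at most $z$ cubes of side $1/L$. Two messages lie in the same *cluster* if their vectors $\widehat v(\cdot,w)$ lie in the same cube. Call a message *sampled* if it equals $\Theta_j^{(r)}(a)$ for some $r$ and $a$. Let $\tau_j$ send each cluster to its first sampled message, in a fixed order of $\mathcal W_j$, or to its first message if none is sampled. Then $\tau_j$ is determined by $S_1,\dots,S_j$ and takes at most $z$ values.

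Since $\boldsymbol\Theta_{-j}$ is independent of $(\Theta_j,S)$ given $K$,

$$\Delta_j-\Delta_{j-1}=\mathbb E\big[v(A_j,\tau_j\Theta_j(A_j))-v(A_j,\Theta_j(A_j))\big].\tag{8}$$

Given $G$, the maps $\Theta_j,\Theta_j^{(1)},\dots,\Theta_j^{(t)}$ are i.i.d. They are also independent of the maps $\boldsymbol\Theta_{-j}^{(r)}$, which determine $\widehat v$ and the clusters. This lets us bound two bad events.

1. *The cluster of $\Theta_j(A_j)$ contains no sampled message.* Condition on $G$, $A_j$, and the clusters, and let $p_k$ be the probability that $\Theta_j(A_j)$ lies in cluster $k$. The event has probability at most $\sum_kp_k(1-p_k)^t\le z/t\le1/L$.

2. *We have $|\widehat v(a,w)-v(a,w)|>1/L$ for some $a$ and some $w$ that is sampled or lies in the range of $\Theta_j$.* Condition on $G$ and the $t+1$ maps of node $j$. There are at most $\kappa^2(t+1)$ such pairs $(a,w)$. By Hoeffding's inequality, the event has probability at most
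$$2\kappa^2(t+1)e^{-2t/L^2}\le z^4e^{-2z}\le1/z\le1/L,$$
where we used $\kappa\le z/2$, $t+1\le2z^2$, and $5\ln z\le2z$.

Outside these events, $\Theta_j(A_j)$ and its image under $\tau_j$ share a cluster, and $\widehat v$ is within $1/L$ of $v$ at both. The difference inside (8) is then at most $3/L$, and it is always at most $1$. Summing over $j$ gives

$$\Delta_m\le\Delta_0+5m/L.\tag{9}$$

**Learning the Merged Channels.** Let $\mu_{j,a}$ be the distribution of $\tau_j\Theta_j(a)$ given $(K,S)$. The distribution of $\tau_j\Theta_j'(a)$ given $S$ is $\bar\mu_{j,a}=\mathbb E[\mu_{j,a}|S]$.

Given $(K,S_1,\dots,S_m)$, the last batch provides $t$ i.i.d. samples from $\mu_{j,a}$. Their empirical distribution $\widehat\mu_{j,a}$ is a function of $S$. Since the conditional mean minimizes the mean squared error,

$$\mathbb E\|\bar\mu_{j,a}-\mu_{j,a}\|_2^2\le\mathbb E\|\widehat\mu_{j,a}-\mu_{j,a}\|_2^2\le1/t.$$

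Both $\mu_{j,a}$ and $\bar\mu_{j,a}$ are supported on the range of $\tau_j$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E\|\bar\mu_{j,a}-\mu_{j,a}\|_1\le\sqrt{z/t}=1/L.$$

For an input $\mathbf a$, the merged original messages have distribution $\prod_j\mu_{j,a_j}$ given $(K,S)$. The merged primed messages have distribution $\prod_j\bar\mu_{j,a_j}$ given $S$. Replacing one factor at a time changes the expected cost by at most $m/L$ in total. Together with (9), this proves the lemma. ∎

### 6.2. Single-Letterization

Fix a code. Its decoder may be taken to be deterministic, since decoder randomness does not affect any leakage. Write $W_j=\mathsf{Enc}_j(\widetilde X_j^n,\xi_j)$, where $\xi_j$ is the local randomness.

Let $\Theta_{j,i}(a)$ be the message that node $j$ sends when its $i$-th measurement is replaced by $a$. Then $W_j=\Theta_{j,i}(\widetilde X_{j,i})$, and the map $\Theta_{j,i}$ is a function of $(\widetilde X_j^{\setminus i},\xi_j)$.

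Generate $\Lambda^n$ memorylessly from $X^n$, and let $\Xi$ consist of $N$ independent copies of the local randomness of all nodes. Running the encoders on $(\Lambda^{\setminus i},\Xi)$ produces $N$ copies of $(\Theta_{j,i})_j$, which we denote by $S^{(i)}$. Set $Q_i=(Y^{\setminus i},S^{(i)})$ and $Q=(T,Q_T)$, where $T$ is independent and uniform on $\{1,\dots,n\}$. Define the test channels by

$$P_{U_j|\widetilde X_jQ}(w\,|\,a,(i,q))=\Pr[\Theta_{j,i}(a)=w\,|\,Q_i=q].$$

The pair $(Q_i,\Theta_{j,i})$ is independent of the source and measurement symbols at position $i$. Hence, for each $j$ separately, $(Q_T,U_j,\widetilde X_j,X,Y,\Lambda)$ given $T=i$ has the distribution of $(Q_i,W_j,\widetilde X_{j,i},X_i,Y_i,\Lambda_i)$.

**Storage Term.** We have

$$
\begin{aligned}
nI(U_j;\widetilde X_j|X,Q)&\le\sum_iI(W_j,Q_i,X^{\setminus i};\widetilde X_{j,i}|X_i)\\
&\overset{(a)}{=}\sum_iI(W_j;\widetilde X_{j,i}|X^n)\overset{(b)}{\le}I(W_j;\widetilde X_j^n|X^n).
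\end{aligned}
$$

Step $(a)$ holds because the source is memoryless and $Q_i$ is independent of $(W_j,\widetilde X_j^n)$ given $X^n$. Step $(b)$ holds because the symbols of $\widetilde X_j^n$ are independent given $X^n$. This proves (4).

**Privacy Leakage Term.** Since $Q_i$ is a function of $(Y^{\setminus i},\Lambda^{\setminus i},\Xi)$,

$$
\begin{aligned}
nI(U_j;X|\Lambda,Y,Q)&\le\sum_iI(W_j,Y^{\setminus i},\Lambda^{\setminus i},\Xi;X_i|\Lambda_i,Y_i)\\
&\overset{(a)}{=}\sum_iI(W_j;X_i|\Lambda^n,Y^n)\\
&\overset{(b)}{\le}I(W_j;X^n|\Lambda^n,Y^n)\overset{(c)}{\le}I(W_j;X^n|Y^n).
\end{aligned}
$$

Step $(a)$ uses memorylessness and the independence of $\Xi$. Step $(b)$ holds because the symbols of $X^n$ are independent given $(\Lambda^n,Y^n)$. Step $(c)$ uses the Markov chain $W_j-X^n-(\Lambda^n,Y^n)$. This proves (5).

**Distortion.** Fix $i$ and condition on $Y^{\setminus i}=y^{\setminus i}$. Lemma 4 applies with $K=X^{\setminus i}$, $\mathbf A=\widetilde{\mathbf X}_i$, $\Theta_j=\Theta_{j,i}$, $S=S^{(i)}$, and

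$$c(\mathbf a,\mathbf w)=\frac1{d_{\max}}\mathbb E\Big[d\big(f(\mathbf a,Y_i),\widehat f_i(\mathbf w,Y_i,y^{\setminus i})\big)\,\Big|\,\widetilde{\mathbf X}_i=\mathbf a\Big].$$

It gives maps $\tau_j$ determined by $Q$. Define

$$g(\mathbf u,y,(i,y^{\setminus i},s))=\widehat f_i\big((\tau_ju_j)_j,\,y,\,y^{\setminus i}\big).$$

The test channel outputs have the joint distribution of $(\Theta_j'(A_j))_j$ in the lemma. Averaging over $y^{\setminus i}$ and $i$ proves (6).

**Cardinality Bounds.** Fix $q$ and $j$. Keep the posteriors $P_{\widetilde X_j|U_j=u,Q=q}$, the other test channels, and $g$ fixed, and vary only the distribution of $U_j$. Given $Q=q$, the following are averages over $u$: the distribution of $\widetilde X_j$, the entropies $H(\widetilde X_j|X,U_j)$ and $H(X|\Lambda,Y,U_j)$, and the distortion. These are $|\widetilde{\mathcal X}_j|+2$ real numbers, so by Carathéodory's theorem $|\widetilde{\mathcal X}_j|+3$ values of $u$ suffice to preserve them.

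This change does not affect (4) or (5) for the other nodes, so we can make it for each $q$ and $j$ in turn. Finally, the $2m+1$ left sides of (4)–(6) are averages over $q$, and $2m+2$ values of $q$ suffice to preserve them. ∎

## 7. Conclusion

For overlapping measurement channels, we determined what separate nodes can compute, and at which rates, when the leakage rate about the remote source must vanish. Each node may as well pass its measurement through a test channel that is private on its own. No block code improves on this at zero leakage, although linear codes can do so at arbitrarily small positive leakage.

In the proof of Theorem 1, the overlap condition is used only to remove the conditioning on the fresh measurements. Without it, the region of Theorem 1 remains achievable and Theorem 2 remains valid, but we do not know whether the region is exact.
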